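\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\gcov}{\textsc{GCov-MCP}\xspace}
\newcommand{\mcmcut}{\textsc{MC-Multiway-Cut}\xspace}

\title{Tight Approximability of Matroid-Constrained\\ Graph Coverage Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
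\textbf{Abstract:}
In matroid-constrained graph partitioning, the vertices of an edge-weighted graph are to be divided into classes that contain one element each of some basis of a given matroid. B\'erczi, Chandrasekaran, Kir\'aly and Szabo gave a $4/3$-approximation for the graph coverage objective. We determine how far this can be improved, assuming the Unique Games Conjecture. Under the conjecture, for every rational $\gamma\in(0,1)$ and every $\eps>0$, it is NP-hard to decide whether the smallest feasible cut has at most a $\gamma+\eps$ fraction or at least a $2\gamma-\gamma^2-\eps$ fraction of the total weight, even for transversal matroids. We match this curve, up to an arbitrarily small additive error, by a deterministic local search that works for every matroid. The resulting threshold for graph coverage is $4-2\sqrt2\approx1.1716$. The best earlier lower bound we know of is $1.00074$. We also give a randomized algorithm with a strictly smaller ratio for uniform matroids. Hence, if the conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the matroid-constrained problem is strictly harder than both the global and the fixed-terminal problem.
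\end{quote}

\begin{quote}
\textbf{Keywords:} Graph coverage, Hardness of approximation, Local search, Matroid constraints, Multiway cut
\end{quote}

\section{Introduction}

There are two classical ways to ask for a cheap partition of a graph into $k$ classes. In \textsc{Multiway-Cut}, the classes have to separate $k$ given terminals~\cite{dahlhaus}. In \textsc{$k$-Cut}, they only have to be non-empty. The latter problem has a $(2-2/k)$-approximation~\cite{saran}, and no constant below $2$ is achievable under the Small Set Expansion Hypothesis~\cite{manurangsi}. B\'erczi, Chandrasekaran, Kir\'aly and Szabo~\cite{bcks}, extending~\cite{bks}, placed both problems in one model. Given a matroid $\cM$ of rank $k$ on the vertex set, call a partition $\{V_1,\dots,V_k\}$ \emph{feasible} if some basis of $\cM$ has exactly one element in each class. A matroid with a single basis gives the \emph{fixed-terminal} setting, and a uniform matroid gives the \emph{global} setting. Finding a feasible partition that cuts the least weight is the \mcmcut problem, for which the Gomory--Hu tree yields a $(2-2/k)$-approximation~\cite{bcks}.

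The same paper studies the sum of a submodular function over the classes. One of its cases is the \emph{graph coverage function}, whose value on a vertex set is the total weight of the edges with at least one end in that set. Here the known bounds are far apart. The ratio for general matroids is $4/3$~\cite{bcks}. For the global problem, Chandrasekaran and Wang~\cite{cw} also obtained $4/3$, and left its approximability as an open question. For fixed terminals, Bi, Chandrasekaran and Joshi~\cite{bcj} gave a $9/8$-approximation, and ruled out ratios below $1.00074$ under the Unique Games Conjecture (UGC). To our knowledge, this has also been the best lower bound for general matroids.

For general, symmetric and graph coverage functions, the guarantees of~\cite{bcks} agree with those that were known in the global setting. This suggests asking whether a matroid constraint can make partitioning harder than both settings that it unifies. We show that for graph coverage it does, under the assumptions stated below.

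\subsection{Results}

For a partition $\cP$, let $d_w(\cP)$ be the total weight of the edges that join different classes. We consider the following problem.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\gcov\\[0.4ex]
\textbf{Input:} A graph $G=(V,E)$, weights $w\in\bR_+^E$, and a rank-$k$ matroid $\cM$ on $V$ given by an independence oracle.\\[0.4ex]
\textbf{Goal:} Find a feasible partition $\cP$ minimizing $\sum_{X\in\cP}w(\{e\in E\colon e\cap X\neq\emptyset\})=w(E)+d_w(\cP)$.
\end{minipage}}
\end{center}

Throughout, we scale the weights so that $w(E)=1$, and write $\opt$ for the minimum of $d_w(\cP)$ over the feasible partitions. Thus \mcmcut asks to approximate $\opt$, and \gcov asks to approximate $1+\opt$. Our main result is a lower bound at every constant value of $\opt$.

\begin{thm}\label{thm:hard}
Assume the UGC. For every rational $\gamma\in(0,1)$ and every $\eps>0$, it is NP-hard to distinguish instances with $\opt\le\gamma+\eps$ from instances with $\opt\ge2\gamma-\gamma^2-\eps$. This holds even if $\cM$ is a transversal matroid given by an explicit family of sets.
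\end{thm}

A proof of the UGC has recently been announced~\cite{openai}. We use nothing from that work and keep the conjecture as a hypothesis. The next theorem, which is unconditional, shows that the curve $2\gamma-\gamma^2$ cannot be raised at any point unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:alg}
There is a deterministic algorithm that, given an instance with an arbitrary matroid and a positive integer $L$, runs in time polynomial in the input size and $L$, and returns a feasible partition $\cP$ with
\[
d_w(\cP)\le 2\gamma-\gamma^2-\frac{2\gamma(1-\gamma)^2}{k}+\frac2L,\qquad\text{where }\gamma=\opt.
\]
\end{thm}

The two theorems settle the graph coverage problem. Put $\tau_0=\sqrt2-1$ and $\mu=4-2\sqrt2$. As $\mu=1+\tau_0^2=2-2\tau_0$, every real $\gamma$ satisfies
\begin{equation}\label{eq:tangent}
1+2\gamma-\gamma^2=\mu(1+\gamma)-(\gamma-\tau_0)^2.
\end{equation}

\begin{thm}\label{thm:threshold}
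\gcov has a deterministic polynomial-time $(4-2\sqrt2)$-approximation. Assuming the UGC, it is NP-hard to approximate within $4-2\sqrt2-\eps$ for every $\eps>0$, even for transversal matroids.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:alg} with $L=200k$. By~\eqref{eq:tangent}, it is enough to check that
\[
(\gamma-\tau_0)^2+\frac{2\gamma(1-\gamma)^2}{k}\ge\frac1{100k}.
\]
The first term suffices if $|\gamma-\tau_0|\ge1/10$. Otherwise $0.3<\gamma<0.52$, and the second term suffices. For the lower bound, apply Theorem~\ref{thm:hard} with $\gamma$ close to $\tau_0$ and use~\eqref{eq:tangent} again.
\end{proof}

Letting $\gamma$ tend to $0$ instead gives a bound for the cut objective. It was previously known under the Small Set Expansion Hypothesis~\cite{manurangsi,bks}, which implies the UGC.

\begin{cor}\label{cor:cut}
Assuming the UGC, \mcmcut is NP-hard to approximate within $2-\eps$ for every $\eps>0$, even for partition matroids.
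\end{cor}

Finally, we show that the lower bound of Theorem~\ref{thm:threshold} is caused by the matroid.

\begin{thm}\label{thm:global}
There is an absolute constant $c_0>0$ such that \gcov on uniform matroids has a randomized polynomial-time algorithm with expected approximation ratio at most $4-2\sqrt2-c_0$.
\end{thm}

Since also $9/8<4-2\sqrt2$, the matroid-constrained problem is strictly harder to approximate than both of its special cases, provided that the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not compute $c_0$, and the thresholds of the two special cases remain open. Table~\ref{tab:results} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&Matroid-Constrained&Global&Fixed Terminals\\\hline
Previous ratio&$4/3$~\cite{bcks}&$4/3$~\cite{cw}&$9/8$~\cite{bcj}\\\hline
New ratio&$4-2\sqrt2$ (Thm.~\ref{thm:threshold})&$4-2\sqrt2-c_0$ (Thm.~\ref{thm:global})&--\\\hline
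Previous hardness&$1.00074-\eps$~\cite{bcj}&--&$1.00074-\eps$~\cite{bcj}\\\hline
New hardness&$4-2\sqrt2-\eps$ (Thm.~\ref{thm:threshold})&--&--\\\hline
\end{tabular}
\caption{Graph coverage partitioning. The hardness results assume the UGC, and the new global ratio holds in expectation.}
\label{tab:results}
\end{table}

\paragraph{Techniques.}
The graph in Theorem~\ref{thm:hard} comes from the noise test of Khot, Kindler, Mossel and O'Donnell~\cite{kkmo}, with each vertex replaced by many copies as in~\cite{vondrak}. In that test, threshold functions cut less than a random set does. The new ingredient is a transversal matroid in which all dictators are bases, while a basis without an influential coordinate has almost no weight on the low non-constant degrees. This excludes the threshold functions. Constraints that every dictator satisfies are used in a related way by Bansal and Khot~\cite{bk}, and our use of hypercontractivity goes back to Kahn, Kalai and Linial~\cite{kkl}.

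For Theorem~\ref{thm:alg}, we extend the matroid that~\cite{bcks} defines on the edges of a tree to a matroid on all cuts of the graph. We then run a local search on several of its bases at once. Guiding a matroid local search by an auxiliary potential is an idea from submodular maximization~\cite{fw,bf}. Theorem~\ref{thm:global} combines the principal partition sequence~\cite{nrp,cw} with the truncated Gaussian rounding of Charikar and Wirth~\cite{charikar}. That semidefinite programming beats random choice for subgraphs of linear size was shown by Feige and Langberg~\cite{fl}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$. For $X\subseteq V$, the set of edges with exactly one end in $X$ is $\delta(X)$, and $d_w(X)=w(\delta(X))$. We say that $X$ \emph{cuts} the edges in $\delta(X)$. For a family $\cX$ of vertex sets, $\delta(\cX)=\bigcup_{X\in\cX}\delta(X)$. Graphs have no loops, weights are rational, and $k\ge1$. An oracle call counts as one step.

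\paragraph{Matroids.}
The independent sets of the \emph{transversal matroid} of a family $A_1,\dots,A_k\subseteq V$ are the sets of distinct representatives of its subfamilies. If the whole family has a system of distinct representatives, then these systems are exactly the bases. We use the matroid intersection algorithm~\cite{edmonds} and the following two results.

\begin{prop}[Schrijver~\cite{schrijver}]\label{prop:link}
Let $A$ be a matrix over a field, and let $\cM$ be a matroid on its columns. Call a set $Z$ of rows independent if the submatrix $A[Z,I]$ is square and nonsingular for some independent set $I$ of $\cM$. These sets form a matroid on the rows.
\end{prop}

\begin{prop}[Brualdi~\cite{brualdi}]\label{prop:exchange}
For any two bases $B,B'$ of a matroid, there is a bijection $\pi\colon B\to B'$ such that $B-b+\pi(b)$ is a basis for every $b\in B$.
\end{prop}

\paragraph{Unique games.}
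A \emph{unique game} consists of disjoint sets $U$ and $W$, an alphabet $[R]$, and a list of \emph{constraints} $e=(u,v)\in U\times W$, each with a permutation $\pi_e$ of $[R]$. A labeling $\sigma\colon U\cup W\to[R]$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The \emph{value} of the game is the largest fraction of constraints satisfied by one labeling. The UGC~\cite{khot} states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

\paragraph{Functions on product spaces.}
The following facts can be found in~\cite[Chapters 8 and 10]{odonnell}. Give $\Omega=[q]^R$ the uniform measure. Every $y\colon\Omega\to\bR$ has an orthogonal (Efron--Stein) decomposition $y=\sum_{S\subseteq[R]}y_S$, where $y_S$ depends only on the coordinates in $S$ and $y_\emptyset=\E y$. The \emph{degree} of $y$ is the largest $|S|$ with $y_S\ne0$. The low-degree influence
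\[
\Inf_i^{\le D}(y)=\sum_{S\ni i,\ |S|\le D}\|y_S\|_2^2
\]
is convex in $y$, and $\sum_i\Inf_i^{\le D}(y)\le D\|y\|_2^2$. A \emph{$\rho$-noisy copy} $x'$ of $x\in\Omega$ keeps each coordinate independently with probability $\rho$, and resamples it uniformly otherwise. The operator $T_\rho y(x)=\E\,y(x')$ satisfies $T_\rho y=\sum_S\rho^{|S|}y_S$. By hypercontractivity~\cite[Theorem 10.21]{odonnell}, every $g$ of degree at most $D$ satisfies
\begin{equation}\label{eq:hyper}
\|g\|_4^4\le(9q)^D\|g\|_2^4.
\end{equation}

\section{Hardness for Transversal Matroids}

This section contains the proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:cut}. Write $\gamma=a/q$ with integers $0<a<q$, and let $\Omega=[q]^R$. For $z\in\Omega$, let $\Gamma(z)$ be the set of points that differ from $z$ in at most one coordinate. Our matroid will ask every point $z$ to choose terminals from $\Gamma(z)$. We first study the densities that can arise from such choices.

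\subsection{Admissible Functions}

For $g\colon\Omega\to\bR$, put $g^+(z)=\max_{x\in\Gamma(z)}g(x)$. Call $y\colon\Omega\to[0,1]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E[yg]\le\gamma\,\E[g^+]\qquad\text{for every }g\colon\Omega\to\bR.
\end{equation}
Taking $g=1$ and $g=-1$ shows that $\E y=\gamma$. Admissibility is preserved by convex combinations and by permutations of the coordinates.

\begin{lem}\label{lem:key}
Let $\eps>0$, let $D$ be a positive integer, and put $\theta=\eps^4/(16qD(9q)^D)$. If $y$ is admissible and $\Inf_i^{\le D}(y)\le\theta$ for all $i\in[R]$, then $\sum_{1\le|S|\le D}\|y_S\|_2^2\le\eps$.
\end{lem}

\begin{proof}
Let $g=\sum_{1\le|S|\le D}y_S$ and $g_i=\sum_{S\ni i,\,|S|\le D}y_S$. Since $\E g=0$ and $g^+\ge g$, condition~\eqref{eq:adm} gives
\[
\|g\|_2^2=\E[yg]\le\gamma\,\E[g^+-g]\le\|g^+-g\|_4.
\]
Let $z^{i,b}$ be the point obtained from $z$ by setting coordinate $i$ to $b$. The function $g-g_i$ does not depend on coordinate $i$, so
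\[
(g^+(z)-g(z))^4\le\sum_{i\in[R]}\sum_{b\in[q]}\bigl(g_i(z^{i,b})-g_i(z)\bigr)^4.
\]
If $z$ and $b$ are independent and uniform, then $z^{i,b}$ is uniform. The triangle inequality in $L^4$ and~\eqref{eq:hyper} therefore yield
\[
\|g^+-g\|_4^4\le16q\sum_i\|g_i\|_4^4\le16q(9q)^D\sum_i\|g_i\|_2^4.
\]
Here $\|g_i\|_2^2=\Inf_i^{\le D}(y)\le\theta$ and $\sum_i\|g_i\|_2^2\le D$. Hence the right-hand side is at most $\eps^4$, and $\|g\|_2^2\le\eps$.
\end{proof}

\subsection{Reduction from Unique Games}

Fix a rational $\eps\in(0,1)$. We prove Theorem~\ref{thm:hard} with $5\eps$ in place of $\eps$. Put $\rho=1-\eps$, choose $D$ with $\rho^{2D}\le\eps$, take $\theta$ from Lemma~\ref{lem:key}, and let $\eta=\eps\theta^2/(4D)\le\eps$. Consider a unique game with the alphabet size $R$ that the UGC provides for this $\eta$. Let $N$ be the smallest positive integer with
\begin{equation}\label{eq:N}
\frac{2|W||\Omega|}{qN-1}\le\eps.
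\end{equation}
In particular, $1/(qN)\le\eps$.

\paragraph{The matroid.}
The vertex set is $V=W\times\Omega\times[qN]$. Let $\cM$ be the transversal matroid of the family that contains, for every $v\in W$ and $z\in\Omega$, exactly $aN$ copies of the set
\[
A_{v,z}=\{v\}\times\Gamma(z)\times[qN].
\]

\begin{lem}\label{lem:bases}
For every labeling $\sigma$, the set $B_\sigma=\{(v,x,c)\in V\colon x_{\sigma(v)}\le a\}$ is a basis of $\cM$. Moreover, for every basis $B$ and every $v\in W$, the function
\[
y_v(x)=\frac{|\{c\colon(v,x,c)\in B\}|}{qN}
\]
is admissible.
\end{lem}

\begin{proof}
Fix $v$, and divide $\Omega$ into lines, each consisting of $q$ points that agree outside coordinate $\sigma(v)$. The points of one line contribute $q\cdot aN$ sets to the family and $a\cdot qN$ elements to $B_\sigma$. Each of these sets contains all of these elements, so we can match them perfectly. Thus $B_\sigma$ is a system of distinct representatives of the whole family.

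Consequently, every basis $B$ is such a system. If $(v,x,c)$ represents a copy of $A_{v,z}$, then $g(x)\le g^+(z)$ for every function $g$. Summing over the sets with first index $v$ gives $qN\sum_xy_v(x)g(x)\le aN\sum_zg^+(z)$, which is~\eqref{eq:adm}.
\end{proof}

\paragraph{The graph.}
For a permutation $\pi$ of $[R]$, define $x\circ\pi\in\Omega$ by $(x\circ\pi)_i=x_{\pi(i)}$. The weight of an edge is the probability that the following experiment outputs its two ends, in either order.
\begin{enumerate}
\item Choose a uniformly random constraint $e=(u,v)$, and then a uniformly random constraint $e'=(u,v')$ at the same $u$.
\item Choose $x\in\Omega$ uniformly, and let $x',x''$ be independent $\rho$-noisy copies of $x$.
\item Choose a uniformly random ordered pair of distinct numbers $c,c'\in[qN]$.
\item Output $(v,x'\circ\pi_e,c)$ and $(v',x''\circ\pi_{e'},c')$.
\end{enumerate}
The total weight is $1$, and the instance can be built in polynomial time. For $B\subseteq V$, let $t(B)$ be the total weight of the edges with at least one end in $B$. The next lemma shows that on this graph it is nearly optimal to isolate the terminals.

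\begin{lem}\label{lem:isolate}
We have $\min_Bt(B)-\eps\le\opt\le\min_Bt(B)$, where $B$ ranges over the bases of $\cM$.
\end{lem}

\begin{proof}
For the upper bound, make all but one of the elements of $B$ singleton classes, and put the remaining vertices in the last class.

For the lower bound, let $\cP$ be a feasible partition and $B$ the corresponding basis. An uncut edge with an end in $B$ joins a vertex outside $B$ to the unique element of $B$ in its class. There are at most $|V|=qN|W||\Omega|$ such edges. By Step~3, each has weight at most $2/(qN(qN-1))$. Hence~\eqref{eq:N} gives $d_w(\cP)\ge t(B)-\eps$.
\end{proof}

\begin{lem}\label{lem:complete}
If the game has value at least $1-\eta$, then $\opt\le\gamma+4\eps$.
\end{lem}

\begin{proof}
Let $\sigma$ be an optimal labeling. Both $e$ and $e'$ are uniformly distributed. So with probability at least $1-2\eta-2\eps$, both are satisfied and coordinate $\sigma(u)$ is resampled in neither $x'$ nor $x''$. In this case, an end of the edge lies in $B_\sigma$ only if $x_{\sigma(u)}\le a$, an event of probability $\gamma$. Thus $t(B_\sigma)\le\gamma+4\eps$, and Lemmas~\ref{lem:bases} and~\ref{lem:isolate} apply.
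\end{proof}

\begin{lem}\label{lem:sound}
If the game has value at most $\eta$, then $\opt\ge2\gamma-\gamma^2-5\eps$.
\end{lem}

\begin{proof}
Let $B$ be a basis, with the functions $y_v$ of Lemma~\ref{lem:bases}. For $u\in U$, define $y_u(x)=\E_{e=(u,v)}\,y_v(x\circ\pi_e)$, where the average is over the constraints at $u$. These functions are admissible too. Below, $u$ is distributed as in Step~1.

Each end of the random edge lies in $B$ with probability $\gamma$. If $c$ and $c'$ were independent, both ends would lie in $B$ with probability $\E_u\|T_\rho y_u\|_2^2$. Requiring $c\neq c'$ changes this probability by at most $1/(qN)\le\eps$. Therefore
\begin{equation}\label{eq:touch}
t(B)\ge2\gamma-\E_u\|T_\rho y_u\|_2^2-\eps.
\end{equation}

Call $u$ \emph{influential} if $\Inf_i^{\le D}(y_u)>\theta$ for some $i$, and give it such a label $i$. Give each $v\in W$ a uniformly random label from the list $\{j\colon\Inf_j^{\le D}(y_v)\ge\theta/2\}$, which has at most $2D/\theta$ members. Choose all labels that remain undefined arbitrarily. If $u$ is influential and has label $i$, then convexity gives
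\[
\theta<\E_{e=(u,v)}\,\Inf^{\le D}_{\pi_e^{-1}(i)}(y_v).
\]
Influences are at most $1$, so $\pi_e^{-1}(i)$ is on the list of $v$ for at least a $\theta/2$ fraction of the constraints at $u$. The expected fraction of satisfied constraints is thus at least $\Pr[u\text{ is influential}]\cdot\theta^2/(4D)$. By the choice of $\eta$, the probability that $u$ is influential is at most $\eps$.

If $u$ is not influential, then Lemma~\ref{lem:key} shows that $\|T_\rho y_u\|_2^2\le\gamma^2+\eps+\rho^{2D}\le\gamma^2+2\eps$. For every $u$ we have $\|T_\rho y_u\|_2^2\le1$. Hence $\E_u\|T_\rho y_u\|_2^2\le\gamma^2+3\eps$, and~\eqref{eq:touch} gives $t(B)\ge2\gamma-\gamma^2-4\eps$. Lemma~\ref{lem:isolate} completes the proof.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:hard}.

\subsection{Partition Matroids}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
As $(2\gamma-\gamma^2)/\gamma=2-\gamma$, Theorem~\ref{thm:hard} gives the claim for transversal matroids. Let $A_1,\dots,A_k$ be the defining family. For every $i\in[k]$ and $x\in A_i$, add a vertex $(i,x)$ and join it to $x$ by an edge of weight $2$, without rescaling. Take the partition matroid whose bases contain one new vertex $(i,x)$ for each $i$ and no old vertex.

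A feasible partition of the old instance extends to one of the new instance at the same cost, which is at most $1$: place each $(i,x)$ with $x$. Conversely, a feasible partition of the new instance with cost at most $1$ cuts no new edge. If its representatives are $(1,x_1),\dots,(k,x_k)$, then the vertices $x_i\in A_i$ lie in different classes, so its restriction to the old vertices is feasible. The two minimum cut weights are therefore equal.
\end{proof}

The added edges change $w(E)$, so this argument does not carry Theorem~\ref{thm:threshold} over to partition matroids.

\section{Local Search for \texorpdfstring{\mcmcut}{MC-Multiway-Cut}}

We now prove Theorem~\ref{thm:alg}. We first represent solutions as bases of a matroid whose elements are vertex sets, and show that the best exchange can be found efficiently. We then choose a potential for the search.

\subsection{A Matroid on Cuts}

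Apply Proposition~\ref{prop:link} to $\cM$ and the matrix over $\mathrm{GF}(2)$ whose rows are the incidence vectors of all subsets of $V$. This defines a matroid $\widehat\cM$ on $2^V$. The singletons of a basis of $\cM$ are independent in $\widehat\cM$, so $\widehat\cM$ has rank $k$. A family $\cX$ of $k$ sets is a basis exactly when its incidence matrix is nonsingular on the columns of some basis $B$ of $\cM$. We call such a $B$ a \emph{witness}. We can find a witness, or decide that there is none, by intersecting $\cM$ with the column matroid of this $k\times|V|$ matrix.

\begin{lem}\label{lem:represent}
If $\{V_1,\dots,V_k\}$ is a feasible partition, then $\{V_1,\dots,V_{k-1},V\}$ is a basis of $\widehat\cM$. Conversely, from a basis $\cX$ of $\widehat\cM$ we can compute in polynomial time a feasible partition $\cP$ with $d_w(\cP)\le w(\delta(\cX))$.
\end{lem}

\begin{proof}
On the columns of the representatives, the classes $V_1,\dots,V_k$ give a permutation matrix. Adding the other rows to the last one keeps it nonsingular, which proves the first claim.

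For the second, group the vertices according to the members of $\cX$ that contain them. Every edge between different groups lies in $\delta(\cX)$. The columns of a witness $B$ are distinct, so the elements of $B$ lie in different groups. Merge each group that misses $B$ into one that meets $B$.
\end{proof}

The ground set of $\widehat\cM$ has exponential size, but a Gomory--Hu tree~\cite{gh} supplies all the candidates we need. The argument is similar to that of Padberg and Rao~\cite{pr} for odd cuts.

\begin{lem}\label{lem:swap}
Given a basis $\cX$ of $\widehat\cM$, a member $X\in\cX$ and weights $c\in\bR_+^E$, we can find in polynomial time a set $Y$ that minimizes $d_c(Y)$ subject to $\cX-X+Y$ being a basis.
\end{lem}

\begin{proof}
Let $T$ be a Gomory--Hu tree of $(G,c)$, rooted at a vertex $r$. For an edge $f$ of $T$, let $U_f$ be the vertex set of the component of $T-f$ that avoids $r$. Then $U_f$ is a minimum cut between the ends of $f$. We claim that the minimum is attained by $V$ or by some $U_f$. These $|V|$ candidates can be tested one by one.

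Let $Y$ be optimal, and let $B$ be a witness for $\cX-X+Y$. Over $\mathrm{GF}(2)$,
\[
\one_Y=\one[r\in Y]\cdot\one_V+\sum_{f\in\delta_T(Y)}\one_{U_f},
\]
as one sees by following the tree path from $r$ to any vertex. The determinant on the columns $B$ is linear in the row of $Y$. Hence $\cX-X+Z$ is a basis for $Z=V$ or for some $Z=U_f$ with $f\in\delta_T(Y)$. In the first case $d_c(Z)=0$. In the second, $Y$ separates the ends of $f$, so $d_c(Z)\le d_c(Y)$.
\end{proof}

\subsection{The Algorithm}

The algorithm has a parameter $\tau\in[0,1]$, which serves as a guess for $\opt$. It maintains $L$ bases $\cX_1,\dots,\cX_L$ of $\widehat\cM$. Let $n_j(e)$ be the number of members of $\cX_j$ that cut $e$, and let $n(e)=\sum_jn_j(e)$. Define
\[
\varphi(m)=\min\{1,\max\{0,\,m+1-2\tau\}\},\qquad h(i)=\varphi\Bigl(\frac{i}{2L}\Bigr),
\]
and the potential
\[
\Phi=\sum_{e\in E}w(e)\Bigl(\sum_{j=1}^L\one[n_j(e)\ge1]+\sum_{i=1}^{n(e)}h(i)\Bigr).
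\]
The first inner sum is the actual cost of the $L$ solutions. The second puts an increasing price on cutting the same edge again, which spreads the solutions over the graph. The function $\varphi$ is chosen so that all $m\ge0$ satisfy
\begin{equation}\label{eq:phi}
m(1-\varphi(m))\le\tau^2\qquad\text{and}\qquad(1-m)\varphi(m)\le(1-\tau)^2.
\end{equation}
Indeed, $1-\varphi(m)\le\max\{0,2\tau-m\}$ gives the first inequality. The second is trivial for $m\ge1$, and for $m<1$ it follows from $\varphi(m)\le\max\{0,2(1-\tau)-(1-m)\}$.

\begin{algorithm}[h]
\caption{Local search with parameters $L$ and $\tau$}\label{alg:ls}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A graph $G$, weights $w$ with $w(E)=1$, and a rank-$k$ matroid $\cM$.
\Statex \textbf{Output:} A feasible partition.
\State Take a basis $B$ of $\cM$, and set $\cX_j\gets\{\{b\}\colon b\in B\}$ for all $j\in[L]$.
\While{replacing some $\cX_j$ by a basis $\cX_j-X+Y$ lowers $\Phi$ by more than $1/(Lk)$}
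\State Perform such an exchange.
\EndWhile
\State Choose $j$ minimizing $w(\delta(\cX_j))$, and return the partition that Lemma~\ref{lem:represent} gives for $\cX_j$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:ls}
For rational $\tau$, Algorithm~\ref{alg:ls} runs in time polynomial in the input size and $L$. With $\gamma=\opt$, its output $\cP$ satisfies
\[
d_w(\cP)\le\tau^2+2(1-\tau)\gamma-\frac{2(1-\tau)^2\gamma}{k}+\frac1L.
\]
\end{lem}

\begin{proof}
Initially $n_j(e)\le2$ for all $j$ and $e$, so $\Phi\le3L$. As $\Phi\ge0$, there are at most $3L^2k$ exchanges. Let $n_j'$ and $n'$ be the counts after $X$ is removed from $\cX_j$. Inserting $Y$ then raises $\Phi$ by $d_c(Y)$, where
\[
c(e)=w(e)\bigl(\one[n_j'(e)=0]+h(n'(e)+1)\bigr)\ge0.
\]
Thus Lemma~\ref{lem:swap} finds the best $Y$ for each $j$ and $X$.

Now consider the final bases. Let $\{V_1,\dots,V_k\}$ be an optimal partition in which $d_w(V_k)$ is largest, so that $d_w(V_k)\ge2\gamma/k$. By Lemma~\ref{lem:represent}, $\cY=\{V_1,\dots,V_{k-1},V\}$ is a basis of $\widehat\cM$. Let $\nu(e)$ be the number of members of $\cY$ that cut $e$. The edges with $\nu(e)=0$, $1$ and $2$ have total weight $1-\gamma$, $d_w(V_k)$ and $\gamma-d_w(V_k)$, respectively.

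Proposition~\ref{prop:exchange} gives bijections $\pi_j\colon\cX_j\to\cY$ and hence $Lk$ valid exchanges $\cX_j-X+\pi_j(X)$. Apply each of them separately to the final state. By the stopping rule, the resulting changes of $\Phi$ sum to at least $-1$.

We bound the contribution of one edge $e$ to this sum, omitting the factor $w(e)$ and the argument $e$. Let $p_i$ be the fraction of indices $j$ with $n_j=i$, and let $m=n/(2L)$.

First consider the term $\one[n_j\ge1]$. If $n_j=0$, exactly $\nu$ of the exchanges of $\cX_j$ raise it by one. If $n_j\ge1$, none raises it. If $n_j=1$ and $\nu=0$, exactly one lowers it. The total contribution of these terms is therefore at most $L(\nu p_0-\one[\nu=0]\,p_1)$.

Next consider the prices. Since $h$ is nondecreasing, exchanging $X$ for $Y$ changes $\sum_{i\le n}h(i)$ by at most
\[
h(n+1)\,\one[e\in\delta(Y)]-h(n)\,\one[e\in\delta(X)].
\]
Over all exchanges, this sums to $L\nu\,h(n+1)-n\,h(n)$. Here $h(n)=\varphi(m)$ and $h(n+1)\le\varphi(m)+1/(2L)$.

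Summing over the edges, dividing by $2L$ and using $\nu\le2$, we obtain
\[
0\le\frac1L+\sum_ew(e)\Bigl(\frac\nu2\bigl(p_0+\varphi(m)\bigr)-\one[\nu=0]\,\frac{p_1}2-m\varphi(m)\Bigr).
\]
The output satisfies $d_w(\cP)\le\frac1L\sum_jw(\delta(\cX_j))=\sum_ew(e)(1-p_0)$. Adding the two inequalities gives $d_w(\cP)\le1/L+\sum_ew(e)\psi(e)$, where
\[
\psi=1-p_0+\frac\nu2\bigl(p_0+\varphi(m)\bigr)-\one[\nu=0]\,\frac{p_1}2-m\varphi(m).
\]
We distinguish three cases, using $m=\frac12\sum_iip_i$.

\smallskip\noindent\textbf{Case 1:} $\nu=0$. We have $1-p_0-p_1/2=p_1/2+\sum_{i\ge2}p_i\le m$. Hence $\psi\le m(1-\varphi(m))\le\tau^2$ by~\eqref{eq:phi}.

\smallskip\noindent\textbf{Case 2:} $\nu=1$. We have $p_0\ge\max\{0,1-2m\}$ and $0\le\varphi(m)\le1$. Hence $\psi=1-p_0/2+(1/2-m)\varphi(m)\le1$.

\smallskip\noindent\textbf{Case 3:} $\nu=2$. Here $\psi=1+(1-m)\varphi(m)\le1+(1-\tau)^2$ by~\eqref{eq:phi}.

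\smallskip\noindent Altogether,
\[
d_w(\cP)\le\frac1L+\tau^2(1-\gamma)+\gamma+(1-\tau)^2\bigl(\gamma-d_w(V_k)\bigr),
\]
and the claim follows from $d_w(V_k)\ge2\gamma/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run Algorithm~\ref{alg:ls} for each $\tau\in\{0,1/L,\dots,1\}$ and return the best partition. One of these values satisfies $\gamma-1/L\le\tau\le\gamma$. For this value, $(1-\tau)^2\ge(1-\gamma)^2$ and
\[
\tau^2+2(1-\tau)\gamma=2\gamma-\gamma^2+(\gamma-\tau)^2\le2\gamma-\gamma^2+\frac1L.
\]
Lemma~\ref{lem:ls} now gives the stated bound.
\end{proof}

\section{Uniform Matroids}

In this section we prove Theorem~\ref{thm:global}. Let $\cM$ be uniform of rank $k\ge2$, and let $\gamma=\opt$. Merging classes does not increase $d_w$, so it is enough to find a partition with at least $k$ classes. We use the following property of the principal partition sequence; see also~\cite[Theorem 2.1]{cw}.

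\begin{prop}[Narayanan, Roy and Patkar~\cite{nrp}]\label{prop:pps}
One can compute in polynomial time a number $\lambda\ge0$ and two partitions $\cP^-,\cP^+$ that both minimize $d_w(\cP)-\lambda|\cP|$ over all partitions of $V$, such that $|\cP^-|<k\le|\cP^+|$ and $\cP^+$ arises from $\cP^-$ by splitting one class.
\end{prop}

Suppose that this class is split into $s$ pieces. Let $H$ be the multigraph on $[s]$ whose nodes are the pieces and whose edges are the edges of $G$ between different pieces. Put
\[
\alpha=d_w(\cP^-),\quad\beta=w(E(H))=\lambda(s-1),\quad j=k-|\cP^-|,\quad t=\frac j{s-1},\quad\ell=\alpha+\beta t.
\]
Comparing an optimal partition with $\cP^-$ gives $\gamma\ge\alpha+\lambda j=\ell$.

For $J\subseteq[s]$ with $|J|\ge j$, let $\cP_J$ arise from $\cP^-$ by making each piece in $J$ a separate class. This partition has at least $k$ classes. Its cost is $d_w(\cP_J)=\alpha+\beta-w(H-J)$, where $w(H-J)$ is the weight of the edges of $H$ with no end in $J$. We describe two ways of choosing $J$.

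\begin{lem}\label{lem:random}
If $J$ is a uniformly random $j$-element subset of $[s]$, then
\[
\mu(1+\gamma)-\bigl(1+\E\,d_w(\cP_J)\bigr)=\mu(\gamma-\ell)+(\ell-\tau_0)^2+\Delta+\frac{\beta t(1-t)}s,
\]
where $\Delta=\alpha(1-\ell)^2+\beta(t-\ell)^2+(1-\alpha-\beta)\ell^2$.
\end{lem}

\begin{proof}
An edge of $H$ misses $J$ with probability $\frac{(s-j)(s-j-1)}{s(s-1)}=(1-t)^2+t(1-t)/s$. Expanding $\Delta$ gives $\Delta=\alpha+\beta t^2-\ell^2$. Hence
\[
\E\,d_w(\cP_J)=\alpha+\beta(2t-t^2)-\frac{\beta t(1-t)}s=2\ell-\ell^2-\Delta-\frac{\beta t(1-t)}s.
\]
Now apply~\eqref{eq:tangent} to $\ell$.
\end{proof}

The second choice is based on the semidefinite program
\[
S=\max\Bigl\{\sum_{uv\in E(H)}w(uv)\langle b_u,b_v\rangle-\beta\|\bar b\|^2\ \colon\ b_1,\dots,b_s\text{ are unit vectors},\ \bar b=\frac1s\sum_ib_i\Bigr\}.
\]

\begin{lem}\label{lem:sdp}
There is an absolute constant $c_1>0$ and a randomized polynomial-time procedure that, whenever $1/4\le t\le3/4$, returns a set $J$ with $|J|\ge j$. If also $S\ge0.21$, then
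\[
\E\,w(H-J)\ge\beta(1-t)^2+c_1-\frac4{\sqrt s}.
\]
\end{lem}

\begin{proof}
Solve the program to within $0.01$. Put $a_0=\bar b$ and $a_i=b_i-\bar b$ for $i\in[s]$. These vectors have norm at most $2$, and $\sum_{i\in[s]}a_i=0$. Let $d_i$ be the weighted degree of $i$ in $H$, and define the quadratic form
\[
Q(x)=x_0\sum_{i\in[s]}d_ix_i+\sum_{uv\in E(H)}w(uv)x_ux_v.
\]
Its coefficients are nonnegative and sum to $3\beta\le3$. Let $\xi_i=\langle g,a_i\rangle$ for a standard Gaussian vector $g$. Expanding $\langle b_u,b_v\rangle=\langle a_0+a_u,a_0+a_v\rangle$ shows that $\E\,Q(\xi)$ equals the objective value of the computed solution. This is at least $1/5$ when $S\ge0.21$.

Let $\kappa=1/360$. Choose an absolute constant $K$ such that truncating a centered Gaussian variable of variance at most $4$ to $[-K,K]$ changes it by at most $\kappa$ in $L^2$. Let $\xi_i'$ be the truncation of $\xi_i$, and put
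\[
z_0=\xi_0',\qquad z_i=\xi_i'-\frac1s\sum_{u\in[s]}\xi_u'\quad(i\in[s]).
\]
Since $\sum_{u\in[s]}\xi_u=0$, we have $\|z_i-\xi_i\|_2\le2\kappa$ for $0\le i\le s$. Hence $|\E[z_uz_v]-\E[\xi_u\xi_v]|\le8\kappa+4\kappa^2\le12\kappa$, and $\E\,Q(z)\ge1/5-36\kappa=1/10$. The vector $x=z/(2K)$ therefore satisfies
\[
|x_i|\le1\quad(0\le i\le s),\qquad\sum_{i\in[s]}x_i=0,\qquad\E\,Q(x)\ge\frac1{40K^2}.
\]

Let $\chi\in\{-1,1\}$ be the sign of $\sum_id_ix_i$. Put each $i\in[s]$ in a set $J_0$ independently with probability $t-\chi x_i/4$, which lies in $[0,1]$. Given $x$, the expectation of $w(H-J_0)$ is
\[
\beta(1-t)^2+\frac{1-t}4\Bigl|\sum_id_ix_i\Bigr|+\frac1{16}\sum_{uv\in E(H)}w(uv)x_ux_v\ \ge\ \beta(1-t)^2+\frac{Q(x)}{16}.
\]

If $|J_0|<j$, add $j-|J_0|$ further nodes uniformly at random. Call the resulting set $J$. Given $x$, the size of $J_0$ has mean $ts\ge j$ and variance at most $s/4$, so the expected number of added nodes is at most $\sqrt s/2$. They are chosen among at least $s-j\ge s/4$ nodes, so the expected weight that they remove is at most $2\cdot(\sqrt s/2)/(s/4)=4/\sqrt s$. The lemma follows with $c_1=1/(640K^2)$.
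\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The algorithm computes $\cP_J$ for the set of Lemma~\ref{lem:random} and, if $1/4\le t\le3/4$, for the set of Lemma~\ref{lem:sdp}. It returns the cheaper partition, merged down to $k$ classes. Suppose that no $c_0>0$ works. Then there is a sequence of instances on which the expected ratio is at least $\mu-o(1)$. All limits below are taken along this sequence.

The four terms on the right-hand side of Lemma~\ref{lem:random} are nonnegative, so each tends to $0$. The first two give $\gamma\to\tau_0$ and $\ell\to\tau_0$. The third then gives $\alpha\to0$, $\beta\to1$ and $t\to\tau_0$, and the fourth gives $s\to\infty$. In particular, we may assume that $\lambda>0$ and $1/4\le t\le3/4$.

We next show that $S$ is large. For $F\subseteq E$, let $\operatorname{comp}(F)$ be the number of components of $(V,F)$, and let
\[
f(F)=w(E\setminus F)-\lambda\operatorname{comp}(F).
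\]
This function is submodular, because $|V|-\operatorname{comp}(F)$ is the rank function of the graphic matroid. Put $f_0=\alpha-\lambda|\cP^-|$. Applying Proposition~\ref{prop:pps} to the partition into components shows that $f(F)\ge f_0$ for all $F$. Conversely, the set $F$ of edges not cut by a partition $\cP$ satisfies $f(F)\le d_w(\cP)-\lambda|\cP|$, with equality only if all classes of $\cP$ are connected.

Let $F^-$, $F^+$ and $F^*$ be the sets of edges not cut by $\cP^-$, by $\cP^+$ and by an optimal $k$-partition. Then $F^-$ and $F^+$ minimize $f$, the classes of $\cP^+$ are connected, and $f(F^*)\le\gamma-\lambda k=f_0+\gamma-\ell$. Consider
\[
F=(F^*\cup F^+)\cap F^-=F^+\cup(F^*\cap E(H)).
\]
Two applications of submodularity give $f(F)\le f(F^*)\le f_0+o(1)$.

Let $\beta'=w(E(H)\setminus F^*)$, and let $C_1,\dots,C_r$ be the components of the graph $([s],F^*\cap E(H))$. As $\beta\to1$, we have $\beta'=\gamma-o(1)\to\tau_0$. Moreover, $f(F)=f_0+\beta'-\lambda(r-1)$ and $\lambda=\beta/(s-1)$. It follows that $r/s\ge\tau_0-o(1)$, and by convexity
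\[
\sum_{i=1}^r\frac{|C_i|^2}{s^2}\le\frac{(s-r+1)^2+r-1}{s^2}\le(1-\tau_0)^2+o(1).
\]
Assign the $i$th standard unit vector to all nodes of $C_i$. The sum above is then $\|\bar b\|^2$, so
\[
S\ge\beta-\beta'-(1-\tau_0)^2-o(1)=\tau_0(1-\tau_0)-o(1).
\]
Since $\tau_0(1-\tau_0)>0.24$, eventually $S\ge0.21$. By Lemma~\ref{lem:sdp}, the second partition has expected cut weight at most $2\tau_0-\tau_0^2-c_1+o(1)$. By~\eqref{eq:tangent}, the expected ratio is then at most $\mu-c_1/(1+\tau_0)+o(1)$. This contradicts the choice of the sequence.
\end{proof}

\end{document}
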